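# Sharp Private Estimation of Linear Functionals via an Interpolated Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error for estimating a linear functional over any dominated convex model under central differential privacy (pure, approximate or Gaussian). It is a modulus of continuity for a divergence interpolating KL and total variation, and a noisy average attains it. This holds up to universal constants at every confidence level of at least 95%, and with the exact leading constant as the confidence tends to one, uniformly over models, sample sizes and privacy budgets. Under pure privacy, the exact result extends to vector-valued functionals in any norm. We also obtain the optimal constant for private mean estimation with a known variance bound, where privacy is free to first order if and only if $\varepsilon\ge\ln4$.

## 1 Introduction

How much accuracy must be given up to protect the training data is a basic question of private learning. We study it for an *estimation problem* made of a family $(P_\theta)_{\theta\in\Theta}$ of laws on a data space $\mathcal X$ and a target $T:\Theta\to\mathbb R^m$. A curator holds $n$ i.i.d. observations from an unknown $P_\theta$ and publishes a differentially private estimate $\hat T$. The *minimax error* at confidence $1-\alpha$ is
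$$R_\alpha:=\inf\Big\{r:\ \text{some private }\hat T\text{ satisfies }\sup_\theta\mathbb P_\theta\big(\|\hat T-T(\theta)\|>r\big)\le\alpha\Big\}.$$

Without privacy, one formula covers the problems where the model is convex and $T$ is linear and real-valued, such as means, densities at a point and pointwise deconvolution:
$$R_\alpha\asymp\sup\Big\{|T(\theta)-T(\theta')|:\ \mathrm{Divergence}(P_\theta,P_{\theta'})\le\frac{\ln(1/\alpha)}n\Big\}.$$
This *modulus of continuity* principle is due to Donoho and Liu (1991), with the squared Hellinger distance. It was developed by Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Rohde and Steinberger (2020) proved an analogue for local privacy, where total variation replaces the Hellinger distance.

For central privacy, rates have mostly been derived one problem at a time (Barber and Duchi, 2014; Kamath et al., 2020; Lalanne et al., 2023). Canonne et al. (2019) characterised the testing of two simple hypotheses up to constants. McMillan et al. (2022) turned those tests into optimal estimators for one-parameter exponential families and tail rates. Generic conversions of robust estimators (Asi et al., 2023; Hopkins et al., 2023) apply more widely, but pay a logarithm of the range of $T$.

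To our knowledge, it has remained open whether the Donoho–Liu principle holds under central privacy. One obstacle is that neither classical divergence is suitable: the private error can be far larger than the sum of the Hellinger and total variation moduli.

**Contributions.** We prove the principle for pure, approximate and Gaussian privacy, with an infimal convolution of KL and total variation as the divergence. The ratio of our upper and lower bounds tends to one as $\alpha\to0$, at a speed depending on $\alpha$ alone. This is stronger than the general guarantee of Juditsky and Nemirovski (2009) even without privacy. Under pure privacy we also treat vector-valued functionals. Finally, we compute the exact constants for two standard problems.

**Outline.** Section 2 sets up the framework and Section 3 states three general tools. Section 4 contains the main theorems. Section 5 connects them to other privacy models and to non-private estimation, and Section 6 works out the examples. Background and proofs are in the appendices.

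## 2 Notation and Background

**Convex problems.** A problem is *convex* if $\Theta$ is a nonempty convex subset of a vector space and both $\theta\mapsto P_\theta$ and $T$ are affine. The space $\mathbb R^m$ carries an arbitrary norm. We write $P(\varphi)=\int\varphi\,dP$ and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, and $\hat P_n$ is the empirical measure.

Unless stated otherwise, the $P_\theta$ have densities $p_\theta$ with respect to one $\sigma$-finite measure $\nu$. Our lower bounds do not use this assumption. The upper bounds need some such condition: over all laws on $[0,1]$, the total mass of the atoms is Lipschitz in total variation but cannot be estimated.

**Privacy.** Let $Q_x$ be the law of the output on a dataset $x\in\mathcal X^n$, and let $d$ be the Hamming distance. An estimator is $(\varepsilon,\delta)$-private if $Q_x(A)\le e^\varepsilon Q_y(A)+\delta$ for all events $A$ whenever $d(x,y)=1$. We take $\varepsilon>0$, and call this *pure* privacy if $\delta=0$ and *approximate* privacy if $0<\delta<1/2$. *Gaussian* privacy with parameter $\mu>0$ requires instead $\Phi^{-1}(Q_x(A))\le\Phi^{-1}(Q_y(A))+\mu$, where $\Phi$ is the standard normal distribution function.

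Each notion comes with a symmetric noise $Z$. We call $\Lambda(z):=-\ln\mathbb P(|Z|>z)$ its *profile*, and define $k(L)$ by $\Lambda(k(L))=L$.

| Privacy | $Z$ | $e^{-\Lambda(z)}$ | $k(L)$ |
|---|---|---|---|
| pure | Laplace | $e^{-\varepsilon z}$ | $L/\varepsilon$ |
| approximate, with $\gamma=\frac{2\delta}{e^\varepsilon-1}$ | truncated Laplace | $((1+\gamma)e^{-\varepsilon z}-\gamma)_+$ | $\frac1\varepsilon\ln\frac{1+\gamma}{e^{-L}+\gamma}$ |
| Gaussian | normal | $2\Phi(-\mu z)$ | $\frac1\mu\Phi^{-1}(1-e^{-L}/2)$ |

The profile is convex and nondecreasing, $\Lambda(0)=0$, and $\Lambda(|Z|)$ is a standard exponential variable. We use two further facts, recalled in Appendix A.

- **(P1)** Adding $Z$ to a real statistic that is $1$-Lipschitz for $d$ is private.
- **(P2)** For a private estimator, $Q_x(A)\ge\frac12$ implies $Q_y(A)\ge\frac12e^{-\Lambda(d(x,y))}$. Under pure privacy, $\frac12$ may be replaced on both sides by any number.

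**The interpolated modulus.** For a law $\xi$ and $z\ge0$, put $c_P(\xi,z):=n\,\mathrm{KL}(\xi\|P)+\Lambda(z)$.

**Definition 2.1.** For laws $\eta,P$ and $L>0$, let
$$\mathcal I(\eta\|P):=\inf_\xi\big\{n\,\mathrm{KL}(\xi\|P)+\Lambda\big(n\,\mathrm{TV}(\eta,\xi)\big)\big\},\qquad S_L(\eta):=\{T(\theta):\mathcal I(\eta\|P_\theta)\le L\}.$$
The *radius* of a set is the smallest radius of a closed ball containing it. We define $\operatorname{rad}(L)$ as the supremum over $\eta$ of the radius of $S_L(\eta)$.

For $m=1$, the quantity $2\operatorname{rad}(L)$ is a modulus of continuity. It is the supremum of $|T(\theta)-T(\theta')|$ over pairs that lie within divergence $L$ of a common $\eta$.

The divergence $\mathcal I$ is jointly convex. Mixing $(\eta,\theta)$ with a fixed pair $(P_{\theta_0},\theta_0)$ therefore gives
$$s\operatorname{rad}(L)\le\operatorname{rad}(sL)\le\operatorname{rad}(L),\qquad0<s\le1.\tag{1}$$
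In particular, replacing $\mathcal I\le L$ by $\mathcal I<L$ does not change $\operatorname{rad}(L)$.

Under pure privacy, $\mathcal I/n$ is the infimal convolution of $\mathrm{KL}$ and $\varepsilon\,\mathrm{TV}$, a construction studied by Birrell et al. (2022). Applying the Donsker–Varadhan inequality at the intermediate law $\xi$ yields the change of measure found there and in Viallard et al. (2024):
$$\eta(\varphi)\le\mathcal I(\eta\|P)/n+\ln P(e^\varphi)\qquad\text{whenever }\operatorname{osc}\varphi\le\varepsilon.\tag{2}$$

## 3 Three Steps Towards Optimality

Our theorems rest on three lemmas. The first converts the radius into bounded statistics.

**Lemma 3.1 (Separation).** Consider a convex problem with $r:=\operatorname{rad}(L)<\infty$. Let $u_0,\dots,u_m$ be linear forms on $\mathbb R^m$ with $\sum_ju_j=0$ and $\sum_j\|u_j\|_*\le1$. There are bounded measurable $\varphi_0,\dots,\varphi_m$ with $\sum_j\varphi_j\equiv r$ such that, for all $j$ and $\theta$,
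$$c_{P_\theta}(\xi,z)\le L\quad\Longrightarrow\quad u_j(T(\theta))\le\xi(\varphi_j)-\tfrac zn\operatorname{osc}\varphi_j.$$

The second turns such an implication into a probability bound.

**Lemma 3.2 (Deviation).** Let $\varphi$ be bounded and measurable, and suppose that $c_P(\xi,z)\le L$ implies $t\le\xi(\varphi)-\frac zn\operatorname{osc}\varphi$. Let $U\ge0$ be independent of the sample from $P$, and let $\Lambda(U)$ have the $\mathrm{Gamma}(J,1)$ law, where $1\le J\le L$. Then
$$\mathbb P\big(\hat P_n(\varphi)-\tfrac Un\operatorname{osc}\varphi<t\big)\le(eL/J)^Je^{-L}.$$

The third provides lower bounds.

**Lemma 3.3 (Confusion).** Consider a convex problem. Let $N=m+1$ and suppose $\tau:=2\sqrt NL^{-1/4}<1$. Take laws $\eta,\xi_0,\dots,\xi_m$ and parameters $\theta_0,\dots,\theta_m$ with $K_j:=n\,\mathrm{KL}(\xi_j\|P_{\theta_j})\le L$. Put
$$z_j:=n\,\mathrm{TV}(\eta,\xi_j),\qquad\theta'_j:=(1-\tau)\theta_j+\tau\theta_0.$$
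Let measurable sets $A_0,\dots,A_m$ cover $\mathcal X^n$. Let $B_j$ be measurable and contain all datasets within distance $z_j$ of $A_j$; if $z_j\le\sqrt L$, it suffices that $B_j\supseteq A_j$. Then, for some $j$,
$$P^n_{\theta'_j}(B_j)>Ne^{-K_j-4\tau L}.$$

**Analysis of the lemmas.** Lemma 3.1 is a several-point form of the Hahn–Banach argument of optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994). The total variation term gives the relevant convex set an interior, so no compactness is needed. Lemma 3.2 applies the conditioning argument of Csiszár (1984) to the sample and the noise jointly.

Lemma 3.3 combines a coupling, as in Acharya et al. (2021), with a change of measure. The difficulty is to have the coefficient one in front of $K_j$ when likelihood ratios are arbitrary and need not concentrate. We replace the offending coordinates by fresh draws from $P_{\theta_0}$. This is cheap because every $P_{\theta'_j}$ dominates $\tau P_{\theta_0}$.

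## 4 Minimax Errors under Various Notions of Privacy

In the statements below, $L=\ln(1/\alpha)$ whenever $\alpha$ appears.

### 4.1 The Fundamental Case: Real-valued Functionals

**Theorem 4.1.** Consider a convex problem with $m=1$, under pure, approximate or Gaussian privacy. For all $n$, all privacy parameters and all $\alpha\le1/20$,
$$\max\Big\{\frac14\Big(1-\frac{\ln19}L\Big),\ 1-\frac{15}{L^{1/4}}\Big\}\operatorname{rad}(L)\ \le\ R_\alpha\ \le\ \Big(1+\frac{3+\ln L}L\Big)\operatorname{rad}(L).$$
When it is finite, the upper bound is achieved by a *noisy average*
$$\hat T=\frac1n\sum_{i=1}^n\varphi(X_i)+\frac{\operatorname{osc}\varphi}n\,Z$$
for some bounded measurable $\varphi$.

**Comparison with literature.** The KL–total variation divergence is known to govern asymptotic problems under pure privacy. It appears in Bernoulli bandits (Azize et al., 2025), in best-arm identification (Chen et al., 2026) and in e-values for two simple hypotheses (Jacobsen et al., 2026). Chaining group privacy with a change of measure is also the mechanism behind the bandit lower bounds. The sharp constants in those works concern fixed laws and a growing sample.

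In Theorem 4.1 the model may be infinite-dimensional, the hardest pair of laws may vary with $n$, and the privacy budget may vanish. This uniformity is what nonparametric applications require. The bound also contains no logarithm of the range of $T$.

**A closed form.** Up to constants, the intermediate laws can be eliminated. With $k=k(L)$ and $0/0=0$, define
$$\omega(L):=\sup\Big\{|T(\theta)-T(\theta')|:\ \int\frac{(p_\theta-p_{\theta'})^2}{L(p_\theta+p_{\theta'})+k\,|p_\theta-p_{\theta'}|}\,d\nu\le\frac1n\Big\}.\tag{3}$$

**Corollary 4.2.** For a convex problem with $m=1$ and every $L>0$, we have $\omega(L)/4\le\operatorname{rad}(L)\le44\,\omega(L)$. Hence $R_\alpha\asymp\omega(L)$ for all $\alpha\le1/20$, with universal constants.

Thus the notion of privacy and its budget affect the rate only through the number $k$.

**Why interpolation is needed.** Take $T(\theta)=\theta\in[0,1]$, $\alpha=1/20$, pure privacy with $\varepsilon=n^{-1/4}$, and, for large $n$, the three-point law
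$$P_\theta=\Big(\tfrac12+\tfrac\theta{\sqrt n},\ \ \tfrac12-\tfrac\theta{\sqrt n}-\tfrac\theta{n\varepsilon},\ \ \tfrac\theta{n\varepsilon}\Big).$$
Counting the third symbol gives a non-private error $O(n^{-1/8})$. The total variation modulus at $1/(n\varepsilon)$ is at most $n^{-1/4}$. Yet the integral in (3) is $O(1/n)$ for $\theta=0$ and $\theta'=1$, so $R_\alpha$ stays bounded away from zero. Canonne et al. (2019) observed the corresponding phenomenon for tests.

### 4.2 Beyond Real-valued Functionals

For $m\ge2$, the radius of a set can exceed half its diameter. The definition of $\operatorname{rad}$ already accounts for this.

**Theorem 4.3.** For every $m$ and $\zeta>0$ there is $\alpha_0(m,\zeta)>0$ with the following property. For every convex problem with values in $\mathbb R^m$, every norm, all $n$ and $\varepsilon$, and all $\alpha\le\alpha_0$, the minimax error under pure privacy satisfies
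$$(1-\zeta)\operatorname{rad}(L)\le R_\alpha\le(1+\zeta)\operatorname{rad}(L).$$

The estimator releases a number of noisy averages bounded in terms of $m$ and $\zeta$. It forms a confidence polytope from them and returns its centre. Centres of this kind are used for non-private means by Gupta et al. (2024). Here the faces are chosen $m+1$ at a time by Lemma 3.1, which controls the radius directly rather than through the diameter.

## 5 Connections with Other Settings

### 5.1 Privacy Models Agree in Mean Square

**Corollary 5.1.** For a convex problem with $m=1$, the private minimax root-mean-square error is $\omega(1)$ up to universal constants, and a noisy average achieves it. In particular, it has the same order under pure $\varepsilon$-privacy, $(\varepsilon,\delta)$-privacy with $\delta\le\varepsilon$, and Gaussian privacy with $\mu=\varepsilon$.

The curator can even be replaced by a shuffler. For $\varepsilon\le1$ and $\delta>0$, Balle et al. (2020) sum numbers in $[0,1]$ with mean squared error $O(\varepsilon^{-2})$ under $(\varepsilon,\delta)$-privacy in the multi-message shuffle model. Applying their protocol to a rescaled $\varphi$ attains the pure central rate for all these problems.

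### 5.2 A Consequence Without Privacy

For i.i.d. observations on a finite alphabet, Juditsky and Nemirovski (2009) show that affine estimators are minimax within a factor $2\ln(2/\alpha)/\ln(1/(4\alpha))$, which tends to two. The limit can be lowered to one.

**Corollary 5.2.** For every convex problem with $m=1$, some plain average $\hat P_n(\varphi)$ achieves the non-private minimax error at confidence $1-\alpha$ within a factor $1+O(L^{-1/4})$ as $\alpha\to0$. The implied constant is universal.

## 6 Two Exact Constants

We now work under pure privacy. Limits are taken along arbitrary sequences of $(n,\varepsilon,\alpha)$ that satisfy the stated conditions.

### 6.1 Means with Bounded Variance

**Theorem 6.1.** Consider the mean of a law on $\mathbb R$ with variance at most $\sigma^2$ and mean in $[-D,D]$, where $D\ge\sigma>0$ are known. Let $\kappa:=\min\{1/2,\,1-e^{-\varepsilon/2}\}$. If $L\to\infty$ and $(L+\ln(D/\sigma))/(\kappa n)\to0$, then
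$$R_\alpha=(1+o(1))\,\sigma\sqrt{\frac L{\kappa n}}.$$

Private rates for this problem were studied by Barber and Duchi (2014) and Kamath et al. (2020). The optimal non-private error is asymptotically $\sigma\sqrt{2L/n}$ (Catoni, 2012). For fixed $\varepsilon$, privacy therefore preserves Catoni's constant exactly when $\varepsilon\ge\ln4$.

### 6.2 Lipschitz Densities at a Point

**Theorem 6.2.** Fix $M\in(0,1)$, and consider $T(f)=f(0)$ over the $1$-Lipschitz densities on $\mathbb R$ bounded by $M$. Let $r_*>0$ solve
$$r_*^3-(r_*-\varepsilon M)_+^3=3ML/n.$$
If $L\to\infty$ and $r_*\to0$, then $R_\alpha=(1+o(1))\,r_*$.

At fixed confidence, the known rate is $n^{-1/3}+(n\varepsilon)^{-1/2}$ (Lalanne et al., 2023). Theorem 6.2 describes the whole transition from $(3ML/n)^{1/3}$ to $\sqrt{L/(n\varepsilon)}$.

## 7 Conclusion

The Donoho–Liu principle holds under central differential privacy, and at high confidence it gives the exact constant. We have not optimised the term $15L^{-1/4}$, which is informative only for extremely small $\alpha$. Theorem 4.3 is limited to pure privacy and fixed dimension.

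## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. *Ann. Statist.*, 2023.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. *NeurIPS*, 2025.
- B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. *CCS*, 2020.
- R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. Preprint, 2014.
- J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022.
- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. *STOC*, 2019.
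- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- K. Chen, J. Bian, Y. Wu, V. Y. F. Tan. Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600, 2026.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.
- S. Gupta, S. Hopkins, E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.
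- M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- B. Jacobsen et al. Optimal rates for differentially private hypothesis testing with e-values. Preprint, 2026.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. *COLT*, 2020.
- C. Lalanne, A. Garivier, R. Gribonval. About the cost of central privacy in density estimation. *TMLR*, 2023.
- A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. Preprint, 2022.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- C. Micchelli, T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.
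- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. Preprint, 2019.
- A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 2020.
- P. Viallard, M. Haddouche, U. Şimşekli, B. Guedj. Tighter generalisation bounds via interpolation. Preprint, 2024.

---

Appendix A justifies the facts about privacy used in Section 2. Appendix B proves all the results.

## A Supplementary Background on Privacy Profiles

In each row of the table, $|Z|$ has a log-concave density. Its survival function is therefore continuous and log-concave, so $\Lambda$ is convex and $\Lambda(|Z|)$ is standard exponential.

Property (P1) is the guarantee of the Laplace mechanism (Dwork et al., 2006), the truncated Laplace mechanism (Geng et al., 2020) and the Gaussian mechanism (Dong et al., 2022).

For (P2), the $(\varepsilon,\delta)$ condition on neighbours can be written $Q_y(A)+\gamma/2\ge e^{-\varepsilon}(Q_x(A)+\gamma/2)$. Iterating it along a shortest path gives the claim, including the pure case $\gamma=0$. In the Gaussian case, iteration gives $\Phi^{-1}(Q_y(A))\ge-\mu\,d(x,y)$. The use of a noise whose tails match group privacy follows Awan and Vadhan (2023).

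## B Postponed Proofs

### B.1 Proof of Lemma 3.1

**Step 1: allowing signed measures.** Let $H=\{\eta\in L^1(\nu):\int\eta=1\}$, and extend $\mathcal I$ to $\eta\in H$ using $\mathrm{TV}=\frac12\|\cdot\|_1$. Put $\tilde\eta=\eta_+/\|\eta_+\|_1$. For every probability density $\xi$,
$$\|\tilde\eta-\xi\|_1\le\|\eta_-\|_1+\|\eta_+-\xi\|_1=\|\eta-\xi\|_1.$$
Hence $S_L(\eta)\subseteq S_L(\tilde\eta)$ lies in a ball of radius $r$, with some centre $a$. Any $t_0,\dots,t_m\in S_L(\eta)$ then satisfy
$$\textstyle\sum_ju_j(t_j)=\sum_ju_j(t_j-a)\le r.\tag{4}$$

**Step 2: separating.** Let $L^1_0$ be the space of integrable functions with zero integral. Let $\mathcal K\subset(L^1_0)^{m+1}\times\mathbb R$ consist of the points $(v,t)$ for which some $\eta\in H$ and $\theta_0,\dots,\theta_m$ satisfy
$$\mathcal I(\eta+v_j\|P_{\theta_j})\le L\ \text{ for all }j,\qquad t\le\textstyle\sum_ju_j(T(\theta_j)).$$
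This set is convex. Taking all $\theta_j$ equal and $\eta=p_{\theta_0}$ shows that it contains every $(v,t)$ with $t\le0$ and $\max_j\|v_j\|_1\le2k(L)/n$. So $(0,-1)$ is an interior point. By (4), $(0,r)$ is not.

The Hahn–Banach theorem gives $b\in\mathbb R$ and $\varphi_j\in L^\infty(\nu)$ such that $bt-\sum_jv_j(\varphi_j)\le br$ on $\mathcal K$, strictly on its interior. Evaluating at $(0,-1)$ shows that $b>0$, so we may take $b=1$.

Suppose $\mathcal I(\eta_j\|P_{\theta_j})\le L$ for all $j$, with $\eta_j\in H$. For any $\eta\in H$, the choice $v_j=\eta_j-\eta$ yields
$$\textstyle\sum_j\big[u_j(T(\theta_j))-\eta_j(\varphi_j)\big]\le r-\eta\big(\sum_j\varphi_j\big).$$
Since $\eta$ ranges over the affine space $H$, the function $\sum_j\varphi_j$ equals some constant $b_0$ almost everywhere.

**Step 3: normalising.** Let $a_j$ be the supremum of the $j$-th bracket. Then $\sum_ja_j\le r-b_0$, and every $a_j$ is finite. Add $a_j$ to $\varphi_j$, and add a further nonnegative constant to $\varphi_0$. We obtain $\sum_j\varphi_j=r$ almost everywhere, and
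$$u_j(T(\theta))\le\eta(\varphi_j)\quad\text{whenever }\eta\in H\text{ and }\mathcal I(\eta\|P_\theta)\le L.\tag{5}$$
Outside a null set, the sum equals $r$ and each $\varphi_j$ lies between its essential bounds. On that null set, redefine all the functions by their values at one point outside it.

Finally, let $c_{P_\theta}(\xi,z)\le L$, so that $\xi\ll\nu$. Apply (5) to $\eta=\xi+\frac zn(\pi_--\pi_+)$, where the probability densities $\pi_-$ and $\pi_+$ concentrate where $\varphi_j$ is arbitrarily close to its infimum and supremum, respectively. This is allowed because $n\,\mathrm{TV}(\eta,\xi)\le z$, and it gives the claim. ∎

### B.2 Proof of Lemma 3.2

Suppose that the event, call it $A$, has positive probability. Let $\rho$ be the law of $(X_1,\dots,X_n,U)$ given $A$. Under $\rho$, all the $X_i$ have the same law $\xi$. Put $z=\mathbb E_\rho U$. Averaging the inequality that defines $A$ gives $\xi(\varphi)-\frac zn\operatorname{osc}\varphi<t$. Hence $c_P(\xi,z)>L$.

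Let $\pi$ and $\rho_U$ be the laws of $U$ before and after conditioning. Relative entropy is superadditive with respect to a product measure, so
$$-\ln\mathbb P(A)=\mathrm{KL}(\rho\|P^n\otimes\pi)\ge n\,\mathrm{KL}(\xi\|P)+\mathrm{KL}(\rho_U\|\pi).$$
For $s=1-J/L$ we have $\mathbb Ee^{s\Lambda(U)}=(L/J)^J$. The Donsker–Varadhan and Jensen inequalities give $\mathrm{KL}(\rho_U\|\pi)\ge s\Lambda(z)-J\ln(L/J)$. Therefore
$$-\ln\mathbb P(A)\ge s\,c_P(\xi,z)-J\ln(L/J)\ge L-J\ln(eL/J).\qquad∎$$

### B.3 Proof of Lemma 3.3

**Step 1: moments of the likelihood ratio.** Let $\psi(f)=f\ln f-f+1\ge0$. We have
$$f\ln^2f\le\big(2+(\ln f)_+\big)\psi(f).$$
Indeed, for $t\ge0$ this reads $e^t\ge1+t+t^2/2$ when $f=e^{-t}$, and $(2+t)e^{-t}\ge2-t$ when $f=e^t$. Also, $\psi(f)\ge(b-1)f$ when $f>e^b$.

Put $\ell_j=\ln(d\xi_j/dP_{\theta_j})$ and $b=1+\sqrt L$. Since $nP_{\theta_j}(\psi(e^{\ell_j}))=K_j\le L$ and $L\ge1$, we get
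$$n\,\xi_j(\ell_j>b)\le\sqrt L,\qquad n\,\xi_j\big((\ell_j)_-^2\big)\le2L,\qquad n\,\xi_j\big(\ell_j^2\mathbf 1_{\ell_j\le b}\big)\le4L^{3/2}.\tag{6}$$

**Step 2: coupling one coordinate.** Draw $W\sim\eta$. For each $j$, obtain $Y_j\sim\xi_j$ from $W$ by the maximal coupling. It keeps $Y_j=W$ except on an event $C_j$ of probability $z_j/n$.

Call the draw *bad* if $\ell_j(Y_j)>b$ for some $j$, or if $C_j$ occurs for some $j$ with $z_j\le\sqrt L$. By (6), the probability $q$ of a bad draw satisfies $nq\le2N\sqrt L$.

Toss an independent coin with success probability $\tau$. If it succeeds or the draw is bad, set $G=0$ and replace $W,Y_0,\dots,Y_m$ by one common fresh draw from $P_{\theta_0}$. Otherwise set $G=1$ and change nothing. Denote the resulting variables by $\tilde W,\tilde Y_j$.

On $\{G=1\}$, the law of $\tilde Y_j$ is at most $(1-\tau)\xi_j$. On $\{G=0\}$, it is at most $(\tau+q)P_{\theta_0}$. With the convention $0\cdot\infty=0$, the pair $(\tilde Y_j,G)$ thus has density at most
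$$\exp\big(G\,\ell_j(\tilde Y_j)+q/\tau\big)\tag{7}$$
with respect to $(1-\tau)P_{\theta_j}\otimes\delta_1+\tau P_{\theta_0}\otimes\delta_0$. The first marginal of this reference measure is $P_{\theta'_j}$.

**Step 3: concentration.** Take $n$ independent copies. They give datasets $\tilde{\mathbf W},\tilde{\mathbf Y}_j$ and sums $\Sigma_j=\sum_iG_i\,\ell_j(\tilde Y_{j,i})$. By Cauchy–Schwarz and (6),
$$\mathbb E\Sigma_j\le K_j+n\,\mathbb E\big[\ell_j(Y_j)_-\mathbf 1_{\rm bad}\big]\le K_j+\sqrt{2L\cdot nq}\le K_j+\tau L,$$
and $\operatorname{Var}\Sigma_j\le4L^{3/2}$. Chebyshev's inequality gives $\mathbb P(\Sigma_j>K_j+3\tau L)\le1/(4N)$.

If $z_j\le\sqrt L$, then $\tilde{\mathbf Y}_j=\tilde{\mathbf W}$. Otherwise, $d(\tilde{\mathbf Y}_j,\tilde{\mathbf W})$ is bounded by a binomial variable with mean at most $(1-\tau)z_j$. It then exceeds $z_j$ with probability at most $1/(\tau^2z_j)\le1/(4N)$.

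With probability at least $1/2$, none of these at most $2N$ exceptional events occurs. Since the $A_j$ cover $\mathcal X^n$, there is a $j$ with
$$\mathbb P\big(\tilde{\mathbf Y}_j\in B_j,\ \Sigma_j\le K_j+3\tau L\big)\ge\frac1{2N}.$$

**Step 4: changing measure.** We have $nq/\tau\le\tau L/2$. So (7) gives
$$P^n_{\theta'_j}(B_j)\ge\frac1{2N}e^{-K_j-7\tau L/2}.$$
Finally, $\tau<1$ means $L>16N^2$. Hence $\tau L/2>8N^2>\ln(2N^2)$, which completes the proof. ∎

### B.4 Proof of Theorems 4.1 and 4.3

#### B.4.1 The sharp lower bounds

Let $N=m+1$ and $\tau=2\sqrt NL^{-1/4}$. In the setting of either theorem, we show that $5\tau<1$ implies
$$R_\alpha\ge(1-5\tau)\operatorname{rad}(L).\tag{8}$$
This suffices, because $5\tau\le15L^{-1/4}$ when $m=1$, and $\tau\to0$ as $\alpha\to0$ for fixed $m$.

Put $L'=(1-4\tau)L$, and fix a private estimator and $0\le r<(1-\tau)\operatorname{rad}(L')$. For some $\eta$, the set $\{T(\theta):\mathcal I(\eta\|P_\theta)<L'\}$ has radius larger than $r/(1-\tau)$. By Helly's theorem, the same is true of some $m+1$ of its points $T(\theta_0),\dots,T(\theta_m)$.

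In the notation of Lemma 3.3, choose $\xi_j$ with $K_j+\Lambda(z_j)\le L'$. The closed balls of radius $r$ around the $T(\theta'_j)$ have no common point. The functions
$$e_j(x):=Q_x\big(\|\hat T-T(\theta'_j)\|>r\big)$$
therefore sum to at least one, and the sets $A_j=\{e_j\ge1/N\}$ cover $\mathcal X^n$.

By (P2), we may take $B_j=\{e_j\ge e^{-\Lambda(z_j)}/N\}$. Lemma 3.3 gives a $j$ with
$$P^n_{\theta'_j}(e_j)>e^{-\Lambda(z_j)-K_j-4\tau L}\ge\alpha.$$
Thus $R_\alpha\ge(1-\tau)\operatorname{rad}(L')$, and (1) yields (8).

#### B.4.2 The other lower bound in Theorem 4.1

Let $s=\frac14(1-\ln19/L)$. Take $\eta,\xi_j,\theta_j$ with $K_j+\Lambda(z_j)\le L$ for $j=0,1$. Mix each of them, with weight $s$, with $P_{\theta_0}$ or $\theta_0$, and call the results $\eta',\xi'_j,\theta'_j$. Then $n\,\mathrm{KL}(\xi'_j\|P_{\theta'_j})\le sK_j$ and $n\,\mathrm{TV}(\eta',\xi'_j)=sz_j$.

Let $r<s|T(\theta_0)-T(\theta_1)|/2$, and define $e_j$ as above. For some $j$, the set $\{e_j\ge1/2\}$ has probability at least $1/2$ under $(\eta')^n$. Couple $(\eta')^n$ and $(\xi'_j)^n$ maximally in each coordinate. By Markov's inequality, the two datasets are within distance $4sz_j$ with probability at least $3/4$.

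By (P2) and $\Lambda(4sz_j)\le4s\Lambda(z_j)$, the set $B=\{e_j\ge\frac12e^{-4s\Lambda(z_j)}\}$ has probability $a\ge1/4$ under $(\xi'_j)^n$. Let $h$ be the binary entropy. Data processing gives
$$sK_j\ge a\ln\big(1/P^n_{\theta'_j}(B)\big)-h(a).$$
Since $h(a)/a\le4h(1/4)=\ln(256/27)$, we get $P^n_{\theta'_j}(B)\ge\frac{27}{256}e^{-4sK_j}$. Consequently,
$$P^n_{\theta'_j}(e_j)\ge\tfrac{27}{512}e^{-4sL}=\tfrac{513}{512}\alpha>\alpha.$$
This proves $R_\alpha\ge s\operatorname{rad}(L)$.

#### B.4.3 The upper bound in Theorem 4.1

Assume that the radius is finite. Apply Lemma 3.1 at a level $L_+$ with $u_0(t)=t/2=-u_1(t)$, and put $\varphi=2\varphi_0-\operatorname{rad}(L_+)$. With $r=\operatorname{rad}(L_+)$, the two conclusions combine into
$$c_{P_\theta}(\xi,z)\le L_+\quad\Longrightarrow\quad|\xi(\varphi)-T(\theta)|+\tfrac zn\operatorname{osc}\varphi\le r.\tag{9}$$
Whenever (9) holds with $L_+\ge1$, Lemma 3.2 applied to $\pm\varphi$ and $U=|Z|$ gives
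$$\mathbb P_\theta\Big(|\hat P_n(\varphi)-T(\theta)|+\tfrac{|Z|}n\operatorname{osc}\varphi>r\Big)\le2eL_+e^{-L_+}.\tag{10}$$
Take $L_+=L+\ln L+3$. Since $L\ge\ln20$, we have $L_+\le3L$, so the right side is at most $6e^{-2}\alpha<\alpha$. The noisy average is private by (P1), and $r\le(L_+/L)\operatorname{rad}(L)$ by (1).

#### B.4.4 The upper bound in Theorem 4.3

**Step 1: choosing the statistics.** Fix $s\in(0,1)$ with $(1+s)/(1-s)\le1+\zeta$. Put $L_+=(1+s)L$ and $r=\operatorname{rad}(L_+)$, assumed finite.

The tuples $u=(u_0,\dots,u_m)$ with zero sum form a space of dimension $m^2$, normed by $\sum_j\|u_j\|_*$. Let $\mathcal N$ be an $s$-net of its unit ball, with $|\mathcal N|\le(3/s)^{m^2}$. By duality for quotient norms, any $t_0,\dots,t_m\in\mathbb R^m$ satisfy
$$\min_a\max_j\|t_j-a\|=\sup_{\|u\|\le1}\sum_ju_j(t_j)\le\frac1{1-s}\max_{u\in\mathcal N}\sum_ju_j(t_j).\tag{11}$$
For each $u\in\mathcal N$, Lemma 3.1 at level $L_+$ provides functions $\varphi_{u,j}$. Collect them in a vector $\boldsymbol\varphi$ with at most $J_0=(m+1)(3/s)^{m^2}$ coordinates.

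**Step 2: releasing them.** Let $E$ be the space of vectors $v$ such that $\sum_jv_{u,j}=0$ for every $u$, and $v_{u,j}=0$ whenever $\varphi_{u,j}$ is constant. Give it the norm $|v|_E=\max|v_{u,j}|/\operatorname{osc}\varphi_{u,j}$, with $0/0=0$. Every difference $\boldsymbol\varphi(x)-\boldsymbol\varphi(x')$ lies in its unit ball.

Following Hardt and Talwar (2010), draw $V\in E$ with density proportional to $e^{-\varepsilon|v|_E}$ and release
$$Y=\hat P_n(\boldsymbol\varphi)+V/n.$$
This is $\varepsilon$-private by the triangle inequality. If $E\ne\{0\}$, then $\varepsilon|V|_E$ has the $\mathrm{Gamma}(\dim E,1)$ law.

**Step 3: taking a centre.** Let $\hat S=\{t:u_j(t)\le Y_{u,j}\text{ for all }u,j\}$. Since $\sum_jY_{u,j}=r$, inequality (11) shows that any $m+1$ points of $\hat S$ have radius at most $r/(1-s)$. By Helly's theorem, so does $\hat S$. We output a centre of $\hat S$, or $0$ if it is empty. At an arbitrarily small cost in the radius, this choice can be made measurably from a countable dense set.

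If $E=\{0\}$, then $T(\theta)\in\hat S$ surely. Otherwise, Lemma 3.2 with $U=|V|_E$ and a union bound give, for $L\ge J_0$,
$$\mathbb P_\theta\big(T(\theta)\notin\hat S\big)\le J_0(2eL)^{J_0}e^{-(1+s)L}.$$
This is at most $\alpha$ once $L$ exceeds a threshold depending only on $m$ and $s$. By (1), $R_\alpha\le r/(1-s)\le(1+\zeta)\operatorname{rad}(L)$. ∎

### B.5 Proof of Corollary 4.2

Write $p=p_\theta$ and $q=p_{\theta'}$, and let $g$ be the integrand in (3). Contracting the pair about its midpoint by a factor $s\le1$ multiplies $g$ by at most $s$. Hence, for $C\ge1$,
$$\textstyle\int g\le C/n\quad\Longrightarrow\quad|T(\theta)-T(\theta')|\le C\omega(L).\tag{12}$$

**Upper bound.** Suppose both laws are at divergence less than $L$ from some $\eta$. There are then densities $\xi,\xi'$ with $\mathrm{KL}(\xi\|p)\le L/n$, $\mathrm{KL}(\xi'\|q)\le L/n$ and $\|\xi-\xi'\|_1\le4k/n$.

At points where $|\xi-\xi'|\ge|p-q|/2$, we have $g\le2|\xi-\xi'|/k$. Elsewhere, one of $|\xi-p|$ and $|\xi'-q|$ is at least $|p-q|/4$. If it is the first, Taylor's formula gives
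$$\xi\ln\frac\xi p-\xi+p\ \ge\ \frac{(\xi-p)^2}{2(p+|\xi-p|)}\ \ge\ \frac{(p-q)^2}{40(p+q)}\ \ge\ \frac{Lg}{40}.$$
The second case is symmetric. Integrating gives $\int g\le88/n$, so $2\operatorname{rad}(L)\le88\,\omega(L)$ by (12).

**Lower bound.** Suppose $\int g\le1/n$. Put $\eta=(p+q)/2$, $v=(p-q)/2$ and $B=\{k|v|>L\eta\}$. Then
$$\int_B|v|\le k/n,\qquad\int_{B^c}v^2/\eta\le L/n.$$
The densities $p_\pm=\eta\pm v/2\ge\eta/2$ belong to the model. Let $a=\int_Bv=-\int_{B^c}v$ and $\xi_\pm=\eta\pm(v\mathbf 1_B-a\eta)/2$. These are probability densities, with $n\,\mathrm{TV}(\eta,\xi_\pm)\le k/2$ and
$$\mathrm{KL}(\xi_\pm\|p_\pm)\le\chi^2(\xi_\pm\|p_\pm)\le\frac12\Big(\int_{B^c}\frac{v^2}\eta-a^2\Big)\le\frac L{2n}.$$
Since $\Lambda(k/2)\le L/2$, we get $\mathcal I(\eta\|p_\pm)\le L$. Hence $\operatorname{rad}(L)\ge|T(\theta)-T(\theta')|/4$. ∎

### B.6 Proof of Corollaries 5.1 and 5.2

**Corollary 5.1.** A root-mean-square error at most $s$ implies $R_{1/20}\le\sqrt{20}\,s$. Theorem 4.1 then gives $s\gtrsim\operatorname{rad}(1)$.

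Conversely, take $\varphi$ satisfying (9) with $L_+=1$ and $r=\operatorname{rad}(1)$. If $c_{P_\theta}(\xi,z)\le t$ with $t\ge1$, then both $(\xi/t+(1-1/t)P_\theta,\,z/t)$ and $(P_\theta,0)$ have cost at most one. The triangle inequality gives (9) at level $t$ with radius $2tr$. By (10), the error of the noisy average exceeds $2tr$ with probability at most $2ete^{-t}$. Integrating bounds its second moment by a universal multiple of $r^2$.

Corollary 4.2 replaces $\operatorname{rad}(1)$ by $\omega(1)$. In the three cases listed, the table gives $1/5\le\varepsilon k(1)\le1$. By (12), the three moduli agree within a factor five.

**Corollary 5.2.** Define $\operatorname{rad}$ using the pure profile with $\varepsilon=L$. In Section B.4.1 we then have $z_j\le1$, so Lemma 3.3 allows $B_j=A_j$. Property (P2) is no longer used, and (8) holds for all estimators, private or not. On the other hand, (10) bounds the error of the plain average by $(1+(3+\ln L)/L)\operatorname{rad}(L)$. ∎

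### B.7 Proof of Theorem 6.1

**Step 1: the lower bound.** The laws with second moment at most $\sigma^2$ form a convex submodel. Inequality (8) applies to it, as it does not require domination. We bound its radius in two ways.

First, let $\eta$ be uniform on $\{-\sigma,\sigma\}$, and let $P_\pm$ have the same support and means $\pm t$. Then $\mathrm{KL}(\eta\|P_\pm)=-\frac12\ln(1-t^2/\sigma^2)$. Hence $\operatorname{rad}(L)\ge\sigma\sqrt{1-e^{-2L/n}}$.

Second, let $p=(1-e^{-L/n})/(1-e^{-\varepsilon/2})$, which tends to zero. Let $P_\pm$ put mass $p$ at $\pm\sigma/\sqrt p$ and the rest at $0$. Obtain $\xi_\pm$ by multiplying the mass $p$ by $e^{-\varepsilon/2}$ and renormalising. Call the resulting mass $y$. With $\eta=(\xi_++\xi_-)/2$, we have $\mathrm{TV}(\eta,\xi_\pm)=y/2$ and
$$\mathrm{KL}(\xi_\pm\|P_\pm)+\varepsilon y/2=-\ln\big(1-p(1-e^{-\varepsilon/2})\big)=L/n.$$
Hence $\operatorname{rad}(L)\ge\sigma\sqrt p$. The larger of the two bounds is $(1-o(1))\sigma\sqrt{L/(\kappa n)}$.

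**Step 2: the upper bound given a second moment.** We modify the influence function of Catoni (2012). Let $b=1/(4\kappa)\ge1/2$. Let $\chi$ be the odd function defined for $x\ge0$ by
$$\chi(x)=-\ln(1-y+by^2),\qquad y=\min\{x,2\kappa\}.$$
Then $\operatorname{osc}\chi=-2\ln(1-\kappa)\le\varepsilon$. The quadratic $1-x+bx^2$ is minimal at $x=2\kappa$, and $(1-y+by^2)(1+y+by^2)\ge1$. It follows that $e^{\pm\chi(x)}\le1\pm x+bx^2$ for all real $x$.

Put $\varphi(x)=\chi(ax)/a$ with $a>0$. If $P$ has second moment at most $\sigma^2$, the Donsker–Varadhan inequality gives
$$|\xi(\varphi)-T(P)|+\frac zn\operatorname{osc}\varphi\le\frac{c_P(\xi,z)}{na}+ab\sigma^2.$$
Choosing $a=\sqrt{L_+/(nb\sigma^2)}$ yields (9) with $r=\sigma\sqrt{L_+/(\kappa n)}$. By (10), some $L_+=(1+o(1))L$ makes the failure probability at most $\alpha/2$.

**Step 3: centring.** Let $\lambda=(L+\ln(D/\sigma))/(\kappa n)\to0$, $w=\lceil\lambda^{-1/2}\rceil$ and $h=4\sigma/\sqrt w$. Set aside
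$$J=\big\lceil C(L+\ln(D/\sigma)+\ln w)/\kappa\big\rceil$$
blocks of $w$ observations, where $C$ is a large universal constant. This uses $o(n)$ observations.

Each block average is within $h$ of the mean with probability at least $15/16$. By Hoeffding's inequality, at least $3J/4$ of them are, except with probability $e^{-9J/128}$.

Take an $h$-net of $[-D,D]$ with at most $D/h+2$ points. Score each point by the number of block averages within $2h$ of it. Draw a point $t$ with probability proportional to $e^{\varepsilon\cdot\mathrm{score}/2}$, which is $\varepsilon$-private (McSherry and Talwar, 2007).

On the preceding event, some point scores at least $3J/4$, while every point farther than $3h$ from the mean scores at most $J/4$. Since $\varepsilon\ge2\kappa$, the selected point is within $3h$ of the mean except with probability
$$e^{-9J/128}+(D/h+2)e^{-\varepsilon J/4}\le\alpha/2.$$
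When it is, the remaining observations shifted by $t$ have second moment at most $\sigma^2+9h^2=(1+o(1))\sigma^2$. We apply Step 2 to them and add back $t$. The two stages use disjoint observations, so the whole procedure is $\varepsilon$-private. ∎

### B.8 Proof of Theorem 6.2

By Theorem 4.1, it suffices to show that $\operatorname{rad}(L)/r_*\to1$. The function $F(r)=r^3-(r-\varepsilon M)_+^3$ is convex and increasing, and $F(0)=0$. For $r>0$, put $\Delta(x)=(r-|x|)_+$ and $K=\min\{\Delta,\varepsilon M\}$. Then
$$\int(2\Delta K-K^2)=\int\Delta^2-\int(\Delta-K)^2=\tfrac23F(r).\tag{13}$$
Fix $s\in(0,1)$.

**Step 1: the upper bound.** Suppose that $\operatorname{rad}(L)>r:=(1+s)r_*$ along a subsequence. The sets $S_L(\eta)$ are intervals. So there are densities $f,g$ in the model, within divergence $L$ of a common $\eta$, with $f(0)-g(0)=2r$. In particular, $f-g\ge2\Delta$ on $[-r,r]$.

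Let $\varphi=K/M$, so that $0\le\varphi\le\min\{\varepsilon,r/M\}$. Apply (2) to $(-\varphi,f)$ and $(\varphi,g)$, add the results, and use $-\ln x\ge1-x$:
$$\frac{2L}n\ge\int(f-g)(1-e^{-\varphi})-\int g\,(e^\varphi+e^{-\varphi}-2).$$
We have $g\le M$, $K\le\Delta$ and $\sup\varphi\to0$. By (13), the right side is at least $(1-o(1))\,2F(r)/(3M)$. This contradicts $F(r)\ge(1+s)F(r_*)=(1+s)\,3ML/n$.

**Step 2: the lower bound.** Now take $r=(1-s)r_*$. Let $\eta$ be the symmetric trapezoidal density with height $M-r$ and slopes $\pm1$. Its plateau contains $[-w,w]$, where $w=(1-M^2)/(2M)$. Fix a Lipschitz density $\pi$ supported in $[w/2,w]$, and write $\overline v=v-(\int v)\pi$.

For small $r$, the densities $f_\pm=\eta\pm\overline\Delta$ belong to the model, and $f_+(0)-f_-(0)=2r$. Take $\xi_\pm=\eta\pm\overline{\Delta-K}$. Since $K=\varepsilon M$ wherever $\Delta>K$,
$$\varepsilon\,\mathrm{TV}(\eta,\xi_\pm)=\varepsilon\int(\Delta-K)=\frac1M\int K(\Delta-K).$$
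Moreover, $\xi_\pm-f_\pm=\mp\overline K$, and both densities equal $(1+o(1))M$ uniformly where they differ. As $(\int K)^2\le2r\int K^2$, Taylor's formula gives
$$\mathrm{KL}(\xi_\pm\|f_\pm)=\frac{1+o(1)}{2M}\int K^2.$$
By (13),
$$\mathcal I(\eta\|f_\pm)\le(1+o(1))\frac{nF(r)}{3M}\le(1+o(1))(1-s)L.$$
Hence $\operatorname{rad}(L)\ge(1-s)r_*$ eventually. Letting $s\to0$ concludes the proof. ∎
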